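\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\fGW}{fGW}
\DeclareMathOperator{\kl}{kl}
\newcommand{\Y}{\mathbb{Y}_f}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{The Limits of Tuning $k$-Nearest Neighbors\\ in Fused Gromov--Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused Gromov--Wasserstein (fGW) distance compares node-attributed graphs through a parameter $\alpha\in(0,1)$ that balances structure against features. Hohmeier, Fraiman and Moosm\"uller study the universal consistency of fGW-$k$-nearest neighbors ($k$-NN) for fixed $\alpha$, and tune $\alpha$ by accuracy in their experiments. We show that tuning this one parameter destroys universal consistency, even with an independent validation sample. There is a distribution on unweighted graphs with scalar features, with Bayes risk as small as desired, for which every fixed $\alpha$ is consistent, yet at infinitely many sample sizes the tuned classifier is nearly perfect on the validation sample and nearly a coin toss on new graphs. We also determine exactly which search sets are safe. With $n$ training graphs and $m$ validation graphs, tuning is universally consistent if and only if, for every $\beta>0$, at most $e^{o(m)}$ candidate values lie below $(k/n)^\beta$. The exponential rate at which the classifier can fall to chance level is $\log 2$ minus the binary entropy of the Bayes risk.
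\end{abstract}

\section{Introduction}
The $k$-nearest neighbor ($k$-NN) classifier labels a new object by a vote among the $k$ closest training objects, so its behavior depends on the choice of distance. For graphs with node features, a standard choice is the fused Gromov--Wasserstein (fGW) distance of Vayer et al.\ \cite{Vayer}, which builds on the Gromov--Wasserstein distance of M\'emoli \cite{Memoli}. It has a trade-off parameter $\alpha$ that weighs graph structure against node features. The universal consistency theorem of Hohmeier, Fraiman and Moosm\"uller \cite{HFM} concerns fGW-$k$-NN with a fixed $\alpha\in(0,1)$. They point out that in practice one must search for the most accurate $\alpha$. On two of their three attributed datasets, this search ends at the boundary value $\alpha=0$.

We ask how far the consistency theorem extends to the tuned classifier. One would expect it to extend without restriction: there is a single real parameter, each of its values gives a consistent rule, and the choice can be made on fresh data. We show that this expectation is false, and we find the exact restriction that is needed.

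\subsection{Notation and Definitions}
As in \cite{HFM}, $\Y$ is the set of isomorphism classes of finite metric spaces with uniform measure and features in $\R^d$, where $d\ge1$ is fixed. We represent an element as $x=(A,u)$, with distance matrix $A$ and features $u_1,\dots,u_N$. Let $\G\subset\Y$ consist of the connected \emph{unweighted} attributed graphs with the shortest-path metric.

\begin{Def}
Fix $p\in\{1,2\}$ and put $c_\alpha(a,w)=(\alpha a^2+(1-\alpha)|w|^2)^{p/2}$. For $x=(A,u)$ and $x'=(B,v)$, the distance $d_\alpha=\fGW_{\alpha,p,2}$ is given by
\[
d_\alpha(x,x')^p=\min_\pi\sum_{i,j,i',j'}c_\alpha(A_{ii'}-B_{jj'},\,u_i-v_j)\,\pi_{ij}\pi_{i'j'},
\]
where $\pi$ ranges over the couplings of the two uniform measures.
\end{Def}

The case $p=1$ is the distance in \cite{HFM}, and $p=2$ is the usual quadratic cost. All results hold for both. Each $d_\alpha$ is a metric on $\Y$ \cite{ZGW}, and
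\begin{equation}\label{eq:compare}
\sqrt{2\min(\alpha,1-\alpha)}\;d_{1/2}\le d_\alpha\le\sqrt2\,d_{1/2}.
\end{equation}

Let $(X,Y)$ be a random element of $\Y\times\{0,1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\Prob(Y=1\mid X=x)$, and $L^*$ for the Bayes risk. The training sample consists of $n$ independent copies $(X_i,Y_i)$. Each carries an independent mark $U_i$, uniform on $[0,1]$, and distance ties are resolved in favor of smaller marks. Let $\eta_{n,\alpha}(x)$ be the mean label of the $k=k_n$ training objects nearest to $x$ in $d_\alpha$. The classifier $g_{n,\alpha}=\one\{\eta_{n,\alpha}\ge1/2\}$ has risk $L_n(\alpha)$, conditionally on the training sample. Its error rate on an independent validation sample of size $m=m_n$ is $\widehat L_n(\alpha)$. We assume throughout that
\[
k\to\infty,\qquad k/n\to0,\qquad m/\log n\to\infty.
\]

\begin{Def}
A sequence of \emph{search sets} is a deterministic sequence of sets $\A_n\subset(0,1)$, finite or infinite, each containing $1/2$. The \emph{tuned classifier} is $g_{n,\hat\alpha}$, where $\hat\alpha$ is any measurably chosen minimizer of $\widehat L_n$ over $\A_n$. It is \emph{universally consistent} on a class of objects if $\Ex L_n(\hat\alpha)\to L^*$ whenever $X$ takes values in that class. The \emph{boundary exponent} of the search sets is
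\[
\kappa=\sup_{\beta>0}\ \limsup_{n\to\infty}\ \frac1m\log\Big(1+\#\big(\A_n\cap(0,(k/n)^\beta]\big)\Big)\in[0,\infty].
\]
\end{Def}

Finally, $\kl(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$. We complete all probability spaces, so that the suprema over $\alpha$ below are measurable.

\subsection{Main Results}
The boundary exponent decides whether tuning is safe.

\begin{Thm}\label{thm:char}
The tuned fGW-$k_n$-NN classifier is universally consistent on $\G$ if and only if $\kappa=0$. If the search sets are symmetric about $1/2$, the same equivalence holds on $\Y$.
\end{Thm}

The negative half follows from a stronger statement, which has a sharp constant.

\begin{Thm}\label{thm:chance}
Let $\nu\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Suppose $\kappa>\kl(\nu,1/2)$, and let $\eps>0$. There are a distribution on $\G\times\{0,1\}$ with $L^*\le\nu$ and a sequence $n_j\to\infty$ along which, with probability tending to one, every minimizer $\hat\alpha$ satisfies
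\[
\widehat L_n(\hat\alpha)<L^*\qquad\text{and}\qquad L_n(\hat\alpha)\ge\tfrac12-\eps.
\]
All graphs in this distribution have scalar features and diameter at most two.
\item[(b)] Suppose $\kappa<\kl(\nu,1/2)$. There is $\eps>0$ such that $\Prob(L_n(\hat\alpha)\ge\frac12-\eps)\to0$ for every distribution on $\G\times\{0,1\}$ with $L^*\le\nu$.
\end{enumerate}
\end{Thm}

The positive statements rest on a uniform consistency theorem, which allows $\alpha$ to depend on the data in any way.

\begin{Thm}\label{thm:uniform}
Let $a_n\in(0,1/2]$ satisfy $\log(1/a_n)=o(\log(n/k))$, and put $\I_n=[a_n,1-a_n]$. For every distribution on $\Y\times\{0,1\}$,
\[
\sup_{\alpha\in\I_n}L_n(\alpha)\to L^*\quad\text{in probability.}
\]
If $\mu(\G)=1$, the same holds with $\I_n=[a_n,1)$.
\end{Thm}

Three examples illustrate these theorems, on both $\G$ and $\Y$.
\begin{itemize}
\item The full search $\A_n=(0,1)$ has $\kappa=\infty$, however large $m$ is. Theorem~\ref{thm:chance}(a) then applies with $\nu$ arbitrarily small.
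\item Tuning over $[a_n,1-a_n]$ is universally consistent if and only if $\log(1/a_n)=o(\log(n/k))$. So the condition in Theorem~\ref{thm:uniform} cannot be weakened.
\item Tuning over the uniform grid $\{i/(2q_n):0<i<2q_n\}$ is universally consistent if and only if $\log q_n=o(m)$. This is the condition that a union bound gives for $q_n$ unrelated classifiers. In the worst case, nothing is gained from the fact that they form a one-parameter family.
\end{itemize}

\subsection{Related Work}
Stone \cite{Stone} proved that $k$-NN is universally consistent in $\R^d$. In that setting, choosing a linear rescaling of the metric by data splitting preserves consistency; see Devroye, Gy\"orfi and Lugosi \cite[Chapter~26]{DGL}. Hatko \cite{Hatko} proved consistency for random norms that are independent of the sample and belong to a bounded family. Theorem~\ref{thm:chance} shows that the guarantee for data splitting does not carry over to fGW space. Our proof of Theorem~\ref{thm:uniform} adapts Stone's lemma and the use of balls of fixed mass and bounded differences from \cite{DGKL} and \cite[Chapter~11]{DGL}. A recent treatment of such balls for a fixed metric is \cite{GPWW}.

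For a fixed complete separable metric space, universal consistency is equivalent to $\sigma$-finite dimension in the sense of Nagata and Preiss \cite{Preiss}; the last implication is due to Pestov \cite{Pestov}. This notion concerns families of balls. It differs from the Assouad--Nagata covering dimension estimated in \cite{HFM}, whose finiteness does not by itself imply consistency, as the Heisenberg group shows \cite{Pestov}. We therefore do not use the consistency theorem of \cite{HFM}. Theorem~\ref{thm:uniform} contains an independent proof of its weak form.

The outline of our counterexample, a Cantor measure with rare atoms added at each scale, comes from Preiss and Pestov (see \cite{Pestov}). Their atoms outvote all other neighbors, which is not possible for a metric under which $k$-NN is consistent. Ours only break a tied vote. One-parameter classes of infinite VC dimension are classical, and Le, Nguyen and Nguyen \cite{LNN} give pseudo-dimension lower bounds for parameters of an inner optimization problem. A capacity bound of that kind does not suffice here, because our classifiers are built from a sample of one fixed distribution, in which complicated graphs are necessarily rare.

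\subsection{Outline}
Section~\ref{sec:geometry} proves three geometric lemmas. Section~\ref{sec:positive} proves Theorem~\ref{thm:uniform} and the positive parts of Theorems~\ref{thm:char} and~\ref{thm:chance}. Section~\ref{sec:negative} constructs pairs of graphs whose distance comparisons can be prescribed, and uses them to prove the negative parts.

\section{Local Geometry under a Varying Trade-Off}\label{sec:geometry}
In this section we track how the local geometry of $(\Y,d_\alpha)$ depends on $\alpha$. Labeled objects with $N$ nodes lie in a vector space of dimension $D=\binom N2+Nd$, with the norm
\[
\|(A,u)\|_\alpha=\Big(N^{-2}\sum_{i,j}c_\alpha(A_{ij},u_i)\Big)^{1/p}.
\]
Put $\Delta_\alpha(x,x')=\min_\sigma\|x-\sigma x'\|_\alpha$, where $\sigma$ ranges over relabelings. Let $\Y(N,\delta)$ be the set of objects with $N$ nodes at mutual distances at least $\delta>0$, and put $\ell_\alpha=\sqrt\alpha\,\delta/(2N^2)$. The first lemma uses the Birkhoff expansion of \cite{HFM}, but keeps the cross terms.

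\begin{Lem}\label{lem:local}
For $x,x'\in\Y(N,\delta)$, we have $\min\{\Delta_\alpha(x,x'),2\ell_\alpha\}\le d_\alpha(x,x')\le\Delta_\alpha(x,x')$.
\end{Lem}

\begin{proof}
Permutations give couplings, which proves the upper bound. By the Birkhoff--von Neumann theorem, the cost of any coupling of $x=(A,u)$ and $x'=(B,v)$ is a convex combination of the numbers
\[
N^{-2}\sum_{i,j}c_\alpha(A_{ij}-B_{\sigma(i)\tau(j)},\,u_i-v_{\sigma(i)}),
\]
where $\sigma,\tau$ are permutations. If $\sigma=\tau$, this number is at least $\Delta_\alpha(x,x')^p$. Otherwise $\sigma(i)=\tau(j)$ for some $i\ne j$, and that term alone contributes at least $N^{-2}(\sqrt\alpha\,\delta)^p\ge(2\ell_\alpha)^p$.
\end{proof}

The next proof is a variant of the packing argument for the Besicovitch constant \cite{FL}. The object $z$ may have any number of nodes.

\begin{Lem}\label{lem:cone}
Let $\gamma=2\cdot5^D+1$. If $z\in\Y$ and $x_1,\dots,x_\gamma\in\Y(N,\delta)$ satisfy $0<d_\alpha(x_i,z)<\ell_\alpha$ for all $i$, then $d_\alpha(x_i,x_j)<d_\alpha(x_i,z)$ for some $i\ne j$.
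\end{Lem}

\begin{proof}
Suppose not. Put $r_i=d_\alpha(x_i,z)$, and assume that $r_1$ is the smallest. By Lemma~\ref{lem:local}, the objects can be labeled so that $v_i=x_i-x_1$ has norm $\|v_i\|_\alpha=d_\alpha(x_i,x_1)\le r_i+r_1$. For $i\ne j$,
\[
\|v_i-v_j\|_\alpha\ge d_\alpha(x_i,x_j)\ge r_i\ge\max\{r_1,\|v_i\|_\alpha-r_1\}.
\]
The vectors of norm at most $2r_1$ are $r_1$-separated, so a volume comparison bounds their number by $5^D$. For the others, put $\hat v_i=v_i/\|v_i\|_\alpha$. If $\|v_i\|_\alpha\ge\|v_j\|_\alpha>2r_1$, then
\[
\|v_i\|_\alpha-r_1\le\|v_i-v_j\|_\alpha\le\|v_i\|_\alpha-\|v_j\|_\alpha+\|v_j\|_\alpha\|\hat v_i-\hat v_j\|_\alpha.
\]
So these unit vectors are $1/2$-separated, and there are again at most $5^D$ of them. This contradicts the choice of $\gamma$.
\end{proof}

\begin{Lem}\label{lem:signs}
For each $S$ there is $B_S<\infty$ with the following property. If $x,z,z'$ have at most $S$ nodes, then $(0,1)$ splits into at most $B_S$ intervals, possibly points, on each of which $d_\alpha(x,z)-d_\alpha(x,z')$ has constant sign in $\{-,0,+\}$.
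\end{Lem}

\begin{proof}
For fixed numbers of nodes, this difference is a semialgebraic function of $(\alpha,x,z,z')$ by the Tarski--Seidenberg theorem. The fibers of a semialgebraic set have a uniformly bounded number of connected components \cite[Chapters~2--3]{vdD}.
\end{proof}

\section{Uniform Consistency of fGW-$k_n$-NN}\label{sec:positive}
In this section we prove the positive results. Lemma~\ref{lem:signs} controls the dependence on $\alpha$ for objects of bounded size, and Lemma~\ref{lem:cone} limits the influence of all other objects.

\subsection{Proof of Uniform Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We have $L_n(\alpha)-L^*\le2\int|\eta_{n,\alpha}-\eta|\,d\mu$ by \cite[Theorem~2.2]{DGL}. If $x$ is an atom of $\mu$, then with probability tending to one the sample contains $k$ copies of $x$. In that case $\eta_{n,\alpha}(x)$ does not depend on $\alpha$, and it converges in probability to $\eta(x)$. The remaining points are covered by countably many sets $K$, each consisting of the non-atoms in some $\Y(N,\delta)$ whose distances and features are bounded by $1/\delta$. When $\mu(\G)=1$, we intersect $K$ with $\G$. Since the integrand is bounded, it suffices to prove for each $K$ that
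\begin{equation}\label{eq:goal}
\Ex\sup_{\alpha\in\I_n}\int_K|\eta_{n,\alpha}-\eta|\,d\mu\to0.
\end{equation}

Fix $\eps\in(0,1)$. Choose $S\ge N$ so that the set $\Sm$ of objects with at most $S$ nodes has $\mu(\Sm)\ge1-\eps$. Write $Z=(X,U)$ and $Z_i=(X_i,U_i)$. Given $x$ and $\alpha$, let $\prec$ order marked objects $\mathbf z=(z,t)$ lexicographically by $(d_\alpha(x,z),t)$, and define
\[
T_\alpha(x,\mathbf z)=\frac nk\,\Prob(X\in\Sm,\ Z\prec\mathbf z).
\]
Since the marks are uniform, the probability integral transform gives, for large $n$,
\begin{equation}\label{eq:transform}
\Prob(X\in\Sm,\ T_\alpha(x,Z)\le s)=sk/n\qquad(0\le s\le2).
\end{equation}

\emph{Step 1: localization.} Put $h=(k/n)^{1/(2D)}<1$. The hypothesis on $a_n$ gives $h/\sqrt{a_n}\to0$. Partition $K$ into $O(h^{-D})$ Borel classes, each represented in a coordinate cube of diameter at most $h$. Let $K_n$ be the union of the classes of mass greater than $2k/n$. Then $\mu(K\setminus K_n)=O(\sqrt{k/n})$.

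A class has $d_\alpha$-diameter at most $h$. If $K\subset\G$, the distance matrices within a class agree, since their entries are integers, and the diameter is at most $\sqrt{1-\alpha}\,h$. If $x\in K_n$ and $T_\alpha(x,\mathbf z)\le2$, then $d_\alpha(x,z)$ is at most the diameter of the class of $x$, since otherwise the whole class would precede $\mathbf z$. By \eqref{eq:compare}, in both cases of the theorem, for large $n$ and all $\alpha\in\I_n$,
\begin{equation}\label{eq:localize}
x\in K_n,\ T_\alpha(x,\mathbf z)\le2\quad\Longrightarrow\quad d_\alpha(x,z)<\ell_\alpha\ \text{ and }\ d_{1/2}(x,z)\le h/\sqrt{a_n}.
\end{equation}

\emph{Step 2: the influence of one object.} Put $\Gamma=2\gamma^2$, which does not depend on $\eps$. We claim that for every $\mathbf z$ and $\alpha\in\I_n$,
\begin{equation}\label{eq:stone}
\mu\{x\in K_n:T_\alpha(x,\mathbf z)\le2\}\le\Gamma k/n.
\end{equation}
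Call this set $E$, and suppose $\mu(E)>0$. Draw $x_1,\dots,x_\gamma$ independently from $\mu(\cdot\mid E)$. Almost surely none equals $z$. By \eqref{eq:localize} and Lemma~\ref{lem:cone}, some pair $i\ne j$ satisfies $d_\alpha(x_i,x_j)<d_\alpha(x_i,z)$. By the definition of $T_\alpha$, a given pair does so with probability at most $2k/(n\mu(E))$. A union bound proves \eqref{eq:stone}.

\emph{Step 3: smoothed votes.} Let $\psi:[0,\infty)\to[0,1]$ be $(1/\eps)$-Lipschitz and vanish on $[2,\infty)$. We treat two cases together: $(y_i,\bar y)=(Y_i,\eta)$ and $(y_i,\bar y)=(1,1)$. Define
\[
\varphi_{\alpha,i}(x)=\one_{K_n}(x)\,\one_{\Sm}(X_i)\,\psi(T_\alpha(x,Z_i))\,y_i.
\]
By \eqref{eq:stone}, $\|\varphi_{\alpha,i}\|_1\le\Gamma k/n$ in $L^1(\mu)$. For $x\in K$ and $X_i\in\Sm$, Lemma~\ref{lem:signs} shows that $\alpha\mapsto T_\alpha(x,Z_i)$ has total variation at most $B_Sn/k$. Hence, given the sample, the curve $\alpha\mapsto(\varphi_{\alpha,i})_{i\le n}$ has total variation at most $B_Sn^2/\eps$ in the norm $k^{-1}\sum_i\|\varphi_i\|_1$. Its image over $\I_n$ therefore contains a $(1/n)$-net with at most $1+B_Sn^3/\eps$ elements.

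Let $s_i$ be independent random signs. Given the sample, the variable $\|k^{-1}\sum_is_i\varphi_{\alpha,i}\|_1$ has mean at most $k^{-1}(\sum_i\|\varphi_{\alpha,i}\|_1)^{1/2}\le\sqrt{\Gamma/k}$. Changing one sign changes it by at most $2\Gamma/n$. Symmetrization, the bounded differences inequality and a maximum over the net give
\[
\Ex\sup_{\alpha\in\I_n}\Big\|\frac1k\sum_i(\varphi_{\alpha,i}-\Ex\varphi_{\alpha,i})\Big\|_1
\le2\sqrt{\frac\Gamma k}+2\Gamma\sqrt{\frac{2\log(1+B_Sn^3/\eps)}n}+\frac2n\to0.
\]
For any bounded $d_{1/2}$-Lipschitz function $f$, equations \eqref{eq:transform}--\eqref{eq:stone} and Fubini's theorem give
\[
\int_{K_n}\Big|\frac nk\Ex\varphi_{\alpha,1}-\bar y\int_0^2\psi\Big|\,d\mu\le(\Gamma+2)\|\bar y-f\|_1+2\operatorname{Lip}(f)\frac h{\sqrt{a_n}}.
\]
Such functions are dense in $L^1(\mu)$. Consequently,
\begin{equation}\label{eq:smooth}
\Ex\sup_{\alpha\in\I_n}\int_{K_n}\Big|\frac1k\sum_i\varphi_{\alpha,i}-\bar y\int_0^2\psi\Big|\,d\mu\to0.
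\end{equation}

\emph{Step 4: the actual votes.} Put $e_i(x)=\one\{T_\alpha(x,Z_i)\le1\}$. Apply \eqref{eq:smooth} to two functions $\psi_-\le\one_{[0,1]}\le\psi_+$ whose integrals are within $\eps$ of $1$. By \eqref{eq:stone}, the objects outside $\Sm$ contribute at most $\Gamma\,\#\{i:X_i\notin\Sm\}/n$ to $\int_{K_n}k^{-1}\sum_ie_i\,d\mu$, for every $\alpha\in\I_n$. Thus
\[
\limsup_n\ \Ex\sup_{\alpha\in\I_n}\int_{K_n}\Big|\frac1k\sum_ie_iy_i-\bar y\Big|\,d\mu\le(\Gamma+2)\eps.
\]
The set $\{i:e_i(x)=1\}$ is an initial segment of the neighbors of $x$, so
\[
\Big|\eta_{n,\alpha}-\frac1k\sum_ie_iY_i\Big|\le\Big|\frac1k\sum_ie_i-1\Big|.
\]
The upper limit in \eqref{eq:goal} is therefore at most $2(\Gamma+2)\eps$. Let $\eps\to0$.
\end{proof}

\subsection{Upper Bounds for the Tuned Classifier}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:char}, and of Theorem~\ref{thm:chance}(b)]
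Suppose $\kappa<\infty$. Let $\beta_n\downarrow0$ sufficiently slowly, and put $a_n=\min\{1/2,(k/n)^{\beta_n}\}$. Then $\A_n$ has at most $e^{(\kappa+o(1))m}$ elements below $a_n$. On $\G$, take $\I_n=[a_n,1)$. On $\Y$ with symmetric search sets, take $\I_n=[a_n,1-a_n]$. In both cases $\#(\A_n\setminus\I_n)\le e^{(\kappa+o(1))m}$.

Let $L^*<s<t<1$ with $\kl(s,t)>\kappa$. By Theorem~\ref{thm:uniform}, with probability tending to one we have $\sup_{\I_n}L_n<t$ and $\widehat L_n(\hat\alpha)\le\widehat L_n(1/2)\le s$. Given the training sample, a fixed $\alpha$ with $L_n(\alpha)\ge t$ has $\widehat L_n(\alpha)\le s$ with probability at most $e^{-m\kl(s,t)}$, by Chernoff's bound. A union bound over $\A_n\setminus\I_n$ gives $\Prob(L_n(\hat\alpha)\ge t)\to0$.

If $\kappa=0$, this applies to every $t\in(L^*,1)$ and proves consistency. If $\kappa<\kl(\nu,1/2)$, take $s=\nu+\eps$ and $t=\frac12-\eps$ with $\eps$ small.
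\end{proof}

\section{Inconsistency of Tuned fGW-$k_n$-NN on Unweighted Graphs}\label{sec:negative}
In this section we prove Theorem~\ref{thm:chance}(a). Most graphs in the example are small, and the position of one edge predicts their label. For small $\alpha$ this edge does not affect the set of neighbors, so the vote among small graphs is nearly tied. The deciding votes come from two rare large graphs with opposite labels. We arrange that $\alpha$ selects which of the two is closer, separately for many test graphs. A third rare graph, the \emph{shield}, displaces the large graphs before $\alpha$ is large enough for the informative edge to matter. Thus no value of $\alpha$ can both memorize the validation sample and use that edge.

\subsection{The Switch Graph Model}
Fix $N\ge400$. Let $G$ be the graph on $\{1,\dots,N\}$ in which $N$ is adjacent to every other node and the only further edge is $\{1,3\}$. Let $G^0$ and $G^1$ be obtained by adding $\{4,5\}$ and $\{4,6\}$, respectively. We use scalar features, placed on one axis of $\R^d$. Let $\U$ be the set of vectors
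\[
u=(s,\,-s,\,300,\,400,\,500,\,600,\,700+t_7,\,\dots,\,100N+t_N),\qquad s\in(10,11),\quad t_j\in(0,1).
\]
This is an open subset of an affine space of dimension $N-5$, in which we measure distances by $|u|=(N^{-1}\sum_i|u_i|^p)^{1/p}$. Write $x^0(u)$, $x^1(u)$ and $x^*(u)$ for the graphs $G^0$, $G^1$ and $G$ with features $u$. Put
\[
\rho_\alpha=\frac{d_\alpha}{\sqrt{1-\alpha}},\qquad\lambda=\sqrt{\frac\alpha{1-\alpha}},\qquad b=N^{-1/p}.
\]
Any two of these graphs, with features $u,u'\in\U$, satisfy
\begin{equation}\label{eq:small}
|u-u'|\le\rho_\alpha\le|u-u'|+\lambda b/10\qquad(0<\alpha<1).
\end{equation}
The lower bound holds because the identity matches the features monotonically, and so minimizes the feature cost. For the upper bound, the distance matrices differ in at most four entries, each by one, and $(4/N^2)^{1/p}\le b/10$.

\begin{Def}
Let $\bar u\in\U$, let $\T$ be a finite multiset of real numbers, and let $R>|\T|$ be an integer. If $\T\neq\emptyset$, let $h\in(0,1/2)$ be such that $(\frac12\pm h)R$ are integers and $h|\tau|\le1$ for $\tau\in\T$. The \emph{switch graph} $H$ has $NR$ nodes, of two kinds.
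\begin{itemize}
\item There are cliques $W_1,\dots,W_N$, with $|W_1|=|W_2|=R-|\T|$ and $|W_i|=R$ otherwise. Nodes in $W_i$ have feature $\bar u_i$. The cliques $W_i$ and $W_j$ are completely joined if $\{i,j\}$ is an edge of $G$, and are not joined otherwise.
\item For each $\tau\in\T$ there is a pair of \emph{switches}, with parameters $(t,\vartheta)=\pm(-h\tau,h)$. A switch has feature $t$. It is adjacent to all other switches, to all of $W_1\cup W_2\cup W_N$, and to exactly $(\frac12+\vartheta)R$ nodes of $W_3$.
\end{itemize}
\end{Def}

The nodes of $W_N$ are adjacent to all others, so $H$ has diameter two. The choice $\T=\emptyset$, $R=1$ gives $H=x^*(\bar u)$. The distance to a switch graph can be computed exactly in terms of
\[
\Phi_R(q,w)=q\,c_\alpha(1,0)+\big(2+q-\tfrac1R\big)c_\alpha(1,w)+\big(N-2-q+\tfrac1R\big)c_\alpha(0,w).
\]

\begin{Lem}\label{lem:formula}
For $\alpha\le1/2$, $u\in\U$ and $\theta\in\{0,1\}$, some optimal coupling sends each $W_i$ to node $i$, and
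\[
d_\alpha(x^\theta(u),H)^p=C+\frac2{N^2R}\sum_{\tau\in\T}\min_\pm\Phi_R\big(\tfrac12\pm h,\ u_1\mp h\tau\big),
\]
where $C$ depends only on $\alpha,u,\bar u,R$ and $|\T|$. In particular, the distance does not depend on $\theta$.
\end{Lem}

\begin{proof}
We first minimize the cost over all \emph{plans}, meaning probability measures on $V(H)\times\{1,\dots,N\}$ whose first marginal is uniform. Call a plan \emph{admissible} if it sends each $W_i$ to $i$ and every switch into $\{1,2\}$.

Split the integrand as $c_\alpha(0,w)+[c_\alpha(a,w)-c_\alpha(0,w)]$. The bracket lies in $[0,2]$, since $|a|\le2$ and $\alpha\le1/2$. Suppose a plan assigns mass $\zeta$ inadmissibly. Move this mass to $i$ for nodes of $W_i$, and to $1$ for switches. The integral of the bracket changes by at most $4\zeta$. The feature discrepancy falls from at least $20$ to at most $1$ for clique nodes, and from at least $299$ to at most $12$ for switches. So the integral of the first term falls by at least $13\zeta$. It therefore suffices to consider admissible plans.

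In an admissible plan, pairs of clique nodes contribute a constant. This constant does not depend on $\theta$, because the features of nodes $4,5,6$ agree in $u$ and $\bar u$, so either extra edge affects $2R^2$ ordered pairs, each at cost $c_\alpha(1,0)$.

Nodes $1$ and $2$ are at distance $2$ in $G^\theta$. Hence a pair consisting of a switch and either another switch or a node of $W_1\cup W_2$ has structural discrepancy $|0-1|=|2-1|=1$, however it is assigned. A switch and a node of $W_j$, $j\ge4$, have structural discrepancy $0$. In particular, the ordered pairs with first entry in a clique other than $W_3$ and second entry a switch also contribute a constant.

Now send a switch with parameters $(t,\vartheta)$ to node $1$ or to node $2$. Its feature discrepancy is $w=u_1-t$ or $w=u_1+t$, respectively. Since node $3$ is adjacent to $1$ but not to $2$, its structural discrepancy is $1$ with a fraction $q=\frac12-\vartheta$ or $q=\frac12+\vartheta$ of $W_3$, respectively, and $0$ with the rest of $W_3$. The ordered pairs from $W_3$ to this switch, and from this switch to all other nodes, cost in total
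\[
Rq\,c_\alpha(1,0)+(2R-1+Rq)\,c_\alpha(1,w)+R(N-2-q)\,c_\alpha(0,w).
\]
The pair of the switch with itself costs at least $c_\alpha(0,w)$, with equality if its mass is not split. The sum is $R\,\Phi_R(q,w)$, and each ordered pair has weight $(NR)^{-2}$.

The minimum over plans is thus attained by sending every switch wholly to its cheaper node. The two switches of a pair have the same two costs in opposite order, so they can be sent to different nodes. Each of the nodes $1$ and $2$ then receives exactly $R$ nodes of $H$. This optimal plan is a coupling, and its cost is as stated.
\end{proof}

The minima in this formula have corners at adjustable positions. This lets us prescribe which of two switch graphs is closer.

\begin{Lem}\label{lem:program}
Let $\A\subset(0,1/2]$ be finite and nonempty, and let $M\ge1$. Every nonempty open subinterval of $(10,11)$ contains distinct numbers $s_1,\dots,s_M$ with the following property. For every $\bar u\in\U$, $\delta>0$ and $\chi:\A\times\{1,\dots,M\}\to\{0,1\}$, there are switch graphs $H^0,H^1$, of equal and arbitrarily large size, such that for all $u\in\U$ and $\theta,i\in\{0,1\}$:
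\begin{enumerate}
\item[(i)] $\rho_\alpha(x^\theta(u),H^i)\ge0.9\lambda b$ for every $\alpha\in(0,1)$;
\item[(ii)] $|u-\bar u|-\delta\le\rho_\alpha(x^\theta(u),H^i)\le|u-\bar u|+\delta+1.1\lambda b$ for every $\alpha\le1/2$;
\item[(iii)] if $\alpha\in\A$ and $u_1=s_l$, then $H^{\chi(\alpha,l)}$ is strictly closer to $x^\theta(u)$ in $d_\alpha$ than $H^{1-\chi(\alpha,l)}$ is.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\Phi=\lim_{R\to\infty}\Phi_R$. At $(q,w)=(\frac12,s)$ we have $\partial_w\Phi>0$, and the ratio $\xi=\partial_q\Phi/\partial_w\Phi$ is
\[
\xi(\alpha,s)=\frac{\lambda+\sqrt{\lambda^2+s^2}-s}{N-\frac52+\frac52s/\sqrt{\lambda^2+s^2}}\quad(p=1),\qquad
\xi(\alpha,s)=\frac{\lambda^2}{Ns}\quad(p=2).
\]
In both cases $\xi$ is strictly increasing in $\alpha$ and strictly decreasing in $s$. Choosing the $s_l$ one at a time, and avoiding finitely many values each time, we can make all the numbers $\xi(\alpha,s_l)$, $\alpha\in\A$, distinct. Let $\zeta>0$ be smaller than every gap between them.

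We build two multisets $\T^0,\T^1$ of equal size. For each $(\alpha,l)$, with $\xi=\xi(\alpha,s_l)$, put $\xi-\zeta$ and $\xi+\zeta$ into $\T^{\chi(\alpha,l)}$, and put two copies of $\xi$ into the other multiset. The identity $|t-\zeta|+|t+\zeta|-2|t|=2(\zeta-|t|)_+$ shows that, for each $\xi=\xi(\alpha,s_l)$,
\begin{equation}\label{eq:tent}
\sum_{\tau\in\T^{\chi(\alpha,l)}}|\xi-\tau|-\sum_{\tau\in\T^{1-\chi(\alpha,l)}}|\xi-\tau|=2\zeta.
\end{equation}
Let $H^i$ be the switch graph for $\T^i$, with common $\bar u$, $h$ and $R$. Taylor's formula gives
\[
\min_\pm\Phi(\tfrac12\pm h,s\mp h\tau)=\Phi(\tfrac12,s)-h\,\partial_w\Phi(\tfrac12,s)\,|\xi(\alpha,s)-\tau|+O(h^2).
\]
There are finitely many triples $(\alpha,l,\tau)$. Fix a sufficiently small rational $h>0$, and then take $R$ sufficiently large with $(\frac12\pm h)R$ integral. Lemma~\ref{lem:formula} and \eqref{eq:tent} give (iii).

Under any coupling, the pairs with the same node of $x^\theta(u)$ have mass $1/N$, while those with the same node of $H^i$ have mass $1/(NR)$. The structural discrepancy is therefore at least $1$ on mass at least $(1-1/R)/N$. This gives (i) for $R\ge10$.

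Finally, consider the optimal coupling in Lemma~\ref{lem:formula}. As $R\to\infty$, the mass of the switches tends to zero. The $L^p$ norms of the feature and structural discrepancies converge, uniformly in $u$ and $\alpha$, to $|u-\bar u|$ and $(1/N+2/N^2)^{1/p}<1.1b$. Since $|w|\le\sqrt{\lambda^2a^2+w^2}\le|w|+\lambda|a|$, this gives (ii) for large $R$.
\end{proof}

\subsection{Proof of Inconsistency}

\begin{proof}[Proof of Theorem~\ref{thm:chance}(a)]
Choose $\nu'\in(0,\nu)$ and $\kappa'$ with $\kl(\nu',1/2)<\kappa'<\kappa$. Decrease $\eps$ so that
\begin{equation}\label{eq:margin}
\nu'+2\eps<(1-\eps)\nu.
\end{equation}
There are $\beta>0$ and an infinite set $\mathcal N$ of integers such that, for $n\in\mathcal N$, the set $\A_n\cap(0,(k/n)^\beta]$ contains a subset $\A_n'$ of size $\lceil e^{\kappa'm}\rceil$. Fix $N\ge400$ with $\beta(N-5)>3$.

\emph{Step 1: the distribution.} We construct nested finite families of disjoint closed balls in $\U$, called \emph{sites}. Level $0$ has one site. At level $j\ge1$ we choose a large $n=n_j\in\mathcal N$. We put $\eps_1=\eps/12$ and $\eps_{j+1}=\eps_j/n_j^2$, so $\eps_j$ is fixed before $n_j$ is chosen.

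Suppose level $j-1$ has $Q$ sites. Let $J$ be a multiple of $Q$ nearest to $(1-\eps)n/((1-\eps_j)k)$, and put $r=r_j=(k/n)^{\beta/3}$. Inside each site of level $j-1$, choose $J/Q$ disjoint closed balls $B(v,20r)$. This is possible for large $n$, because $r^{-(N-5)}/(n/k)\to\infty$. We call $B(v,r/20)$ the \emph{cell} of $v$.

For each $v$, choose $\bar u_v$ and $u'_v$ at distances $r$ and $3r$ from $v$. The \emph{shield} of the cell is $x^*(u'_v)$. Apply Lemma~\ref{lem:program} with $\A=\A'_n$ and $M=m^3$ to the interval of first coordinates of interior points of the cell. Pick interior points $u_{v,l}$ with first coordinates $s_l$. Take $\bar u=\bar u_v$, $\delta=r/20$, and a pattern $\chi_v$ specified in Step 2, to obtain graphs $H^0_v,H^1_v$. Use a size that has not been used for any other cell. The sites of level $j$ are disjoint closed balls around the $u_{v,l}$, inside their cells. We take them so small that conclusion (iii) for $u_{v,l}$ holds throughout the site $(v,l)$. This is possible by continuity, since $\A_n'$ is finite.

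There is a probability measure on $\U$ that, at every level, divides its mass equally among the sites. Define the law of $(X,Y)$ as follows.
\begin{itemize}
\item With probability $1-\eps$, draw $u$ from this measure and an independent fair bit $\theta$. Set $X=x^\theta(u)$, and let $Y$ be $\theta$, flipped independently with probability $\nu$. We call these the \emph{main graphs}.
\item For each cell of level $j$, give mass $2\eps_j/J$ to each of its three \emph{auxiliary graphs}: $H_v^0$ with label $0$, $H^1_v$ with label $1$, and the shield with label $0$.
\item Give the remaining mass $\eps-6\sum_j\eps_j>0$ to a one-node graph with feature $0$ and label $0$.
\end{itemize}
A main graph determines $\theta$, and every other graph determines its label. Hence $L^*=(1-\eps)\nu$.

Now fix $j$ and the earlier levels. Below, asymptotic statements refer to $n\to\infty$ in $\mathcal N$, and $o_P(1)$ denotes convergence to zero in probability. All estimates are uniform in the choices made at later levels.

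\emph{Step 2: the patterns.} For the moment, let all $\chi_v(\alpha,l)$ be independent fair bits. Regard $\chi_v(\alpha,l)$ as the prediction of $\alpha$ on the site $(v,l)$. With probability at least $1-m^2/M$, the main validation graphs lie in distinct sites. Given their sites and labels, the numbers of wrong predictions are then independent for different $\alpha\in\A'_n$, and each is stochastically at most $\operatorname{Bin}(m,1/2)$. By Stirling's formula, each is at most $\nu'm$ with probability at least $e^{-m(\kl(\nu',1/2)+o(1))}$. Since $\kappa'>\kl(\nu',1/2)$, with probability $1-o(1)$,
\begin{equation}\label{eq:fit}
\text{some }\alpha\in\A'_n\text{ mispredicts at most }\nu'm\text{ main validation graphs.}
\end{equation}
The joint law of the site indices and labels does not depend on the bits. By averaging, we can fix deterministic patterns for which \eqref{eq:fit} still has probability $1-o(1)$.

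\emph{Step 3: the neighbors.} Auxiliary graphs of levels beyond $j$ have total mass $O(n^{-2})$. We may therefore assume that none occurs in the training sample. Call a cell of level $j$ \emph{good} if, in the training sample,
\begin{itemize}
\item for each label, the number of main graphs from the cell is within $\eps_jk/10$ of $(1-\eps_j)k/2$, and
\item each of its three auxiliary graphs occurs at least $1.5\eps_jk$ times.
\end{itemize}
The expected counts are $(1+o(1))(1-\eps_j)k/2$ and at least $(2-o(1))\eps_jk$, respectively. Since $k\to\infty$, Chebyshev's inequality shows that each cell is good with probability $1-o(1)$. So the fraction of good cells is $1-o_P(1)$.

The main training graphs of a good cell fall short of $k$ by between $0.8\eps_jk$ and $1.2\eps_jk$, and their two label counts differ by at most $0.2\eps_jk$. The copies of any one auxiliary graph thus suffice to fill the remaining places and decide the vote.

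Let $u$ lie in a good cell $v$, and put $\omega=\lambda b/r$. For $\alpha\le1/2$, inequality \eqref{eq:small} and Lemma~\ref{lem:program}(ii) give the following bounds.
\[
\begin{array}{l|c}
\text{training graph }z&\rho_\alpha(x^\theta(u),z)/r\\\hline
\text{main graph of the same cell}&\le0.1+0.1\omega\\
H^0_v\text{ or }H^1_v&\in[0.9,\ 1.1+1.1\omega]\\
\text{shield of the cell}&\in[2.9,\ 3.1+0.1\omega]\\
\text{any other graph}&\ge10
\end{array}
\]
For the last row, the other centers of level $j$ are more than $40r$ from $v$. An auxiliary graph of level $i<j$ is at $\rho_\alpha$-distance at least $0.9r_i$, because $u$ lies in a cell of level $i$. The one-node graph is at distance at least $10$. Both bounds exceed $10r$ for large $n$. The first and third rows hold for every $\alpha\in(0,1)$.

For large $n$, the condition $\omega\le5$ implies $\alpha\le1/2$. Also, every $\alpha\in\A_n'$ has $\omega\le\sqrt2\,(k/n)^{\beta/6}\le1$. We draw three conclusions.
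\begin{enumerate}
\item[(A)] \emph{If $\alpha\in\A'_n$ and $u$ is in the site $(v,l)$, then $g_{n,\alpha}(x^\theta(u))=\chi_v(\alpha,l)$.} Indeed, the main graphs of the cell come first. By the table and Lemma~\ref{lem:program}(iii), all remaining neighbors are copies of $H_v^{\chi_v(\alpha,l)}$.
\item[(B)] \emph{If $\omega\le5$, then $g_{n,\alpha}(x^0(u))=g_{n,\alpha}(x^1(u))$.} The neighbors consist of all main training graphs of the cell and some copies of its auxiliary graphs. By Lemma~\ref{lem:formula}, which also covers the shield, the distances to these auxiliary graphs do not depend on $\theta$. The two neighbor sets are therefore identical.
\item[(C)] \emph{If $\omega>5$, then all $k$ neighbors of $x^\theta(u)$ have at most $N$ nodes.} The main graphs and the shield of the cell supply at least $k$ training graphs within distance $(3.1+0.1\omega)r$. By Lemma~\ref{lem:program}(i), every graph with more than $N$ nodes is at distance at least $0.9\omega r$, which is larger.
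\end{enumerate}

\emph{Step 4: the selected parameter.} Main graphs from good cells make up a fraction $1-\eps-o_P(1)$ of the validation sample. By (A) and \eqref{eq:fit}, with probability $1-o(1)$,
\begin{equation}\label{eq:best}
\min_{\alpha\in\A_n}\widehat L_n(\alpha)\le\nu'+2\eps.
\end{equation}

Let $g'_\alpha$ be the $k$-NN classifier built from only the training graphs with at most $N$ nodes, and set $g'_\alpha=0$ if there are fewer than $k$ of them. Condition on the training sample. By Lemma~\ref{lem:signs}, the family $\{g'_\alpha:0<\alpha<1\}$ produces at most $B_Nmn^2$ labelings of any $m$ main graphs. Consider the events $\{X\text{ is a main graph},\ g'_\alpha(X)\ne Y\}$. By the Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{DGL}, their validation frequencies are all within $t$ of their probabilities, except with probability at most $8B_Nmn^2e^{-mt^2/32}$. This tends to zero for each $t>0$, since $m/\log n\to\infty$. Each of these events has probability at least $(1-\eps)\nu$. By (C), when $\omega>5$ the classifiers $g_{n,\alpha}$ and $g'_\alpha$ agree on the main graphs of good cells. Hence
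\begin{equation}\label{eq:honest}
\inf_{\alpha:\,\omega>5}\widehat L_n(\alpha)\ge(1-\eps)\nu-o_P(1).
\end{equation}

By \eqref{eq:margin}, \eqref{eq:best} and \eqref{eq:honest}, with probability $1-o(1)$ every minimizer has $\omega\le5$ and validation error below $L^*$. By (B), its prediction in a good cell depends on $u$ alone. Given $u$, the label of a main graph is a fair bit. Thus every minimizer has risk at least $(1-\eps)/2-o_P(1)$.

We can therefore choose $n_j>n_{j-1}$ so large that both conclusions of the theorem hold with probability at least $1-1/j$, whatever is chosen at later levels. This completes the construction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:char}]
If $\kappa>0$, choose $\nu<1/2$ with $\kl(\nu,1/2)<\kappa$, and choose $\eps<\frac12-\nu$. Theorem~\ref{thm:chance}(a) gives a distribution with $X\in\G\subset\Y$ and $\limsup_n\Ex L_n(\hat\alpha)\ge\frac12-\eps>L^*$.
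\end{proof}

\begin{Rem}
The experiments in \cite{HFM} use $10$-fold cross validation. With $\A_n=(0,1)$, the construction also applies to this protocol. Take $m$ observations in total, with $10\mid m$, and put $n=9m/10$. Step 2 concerns only the sites and labels of these $m$ observations. Step 3 and \eqref{eq:honest} apply to each of the ten folds separately. So, along a subsequence and with probability tending to one, every minimizer of the cross-validated error has such error below $L^*$, while all ten fitted classifiers have risk at least $\frac12-\eps$.
\end{Rem}

\section{Conclusions}
The consistency of fGW-$k_n$-NN for fixed $\alpha$ extends to every data-dependent $\alpha$ that stays at distance $(k/n)^{o(1)}$ from the endpoints. Closer to zero, validation protects the classifier exactly when the number of candidates is subexponential in the size of the validation sample. An unrestricted search can reduce it to chance level on ordinary unweighted graphs. The following questions are not settled here.
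\begin{itemize}
\item The example uses rare graphs of very large size. Unbounded size is necessary, since for bounded size Lemma~\ref{lem:signs}, the Vapnik--Chervonenkis inequality and Theorem~\ref{thm:uniform} make every search set safe. Which tail conditions on the number of nodes have the same effect?
\item We keep the sequence $k_n$ fixed. What is the criterion when $k$ and $\alpha$ are tuned together?
\item On $\G$, candidates near $\alpha=1$ are harmless. What is the criterion on $\Y$ for search sets that are not symmetric?
\end{itemize}

\end{document}
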